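# Memory in forces and memory in bonds: the order of a clipped threshold autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory in repeated cell adhesion experiments has been measured from unbinding forces and from the binary record of bond formation. In the multiple threshold autoregressive (MUTARE) model of Hung (2012) the second record is a function of the first, so one can ask whether the two have the same order. With Laplace errors they can. With normal errors we show that, for every nonzero coefficient vector and every value of the random effect outside a countable set, the bond sequence is neither a Markov chain of any order nor a finite-state hidden Markov process. The reason is that infinitely many of its run probabilities are algebraically independent. By the same method, a stationary Gaussian sequence that is neither independent nor periodic yields a finite-state hidden Markov process at no more than countably many clipping levels. The order of the forces can nevertheless be recovered from the bonds. For normal random effects, a nonnegative threshold and coefficients below one, $K+2$ cycles per subject identify any order up to $K$, and a penalized likelihood over a compact parameter set selects it consistently. If the random-effect density is unrestricted, then for a nonzero threshold and almost every coefficient vector no finite number of cycles excludes higher orders.

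*Key words and phrases.* Algebraic independence, clipped Gaussian process, hidden Markov model, order selection, persistence probability, threshold autoregressive model.

## 1. Introduction

In a repeated adhesion experiment, a cell is pressed against a ligand-coated surface and pulled away many times in succession. The adhesion frequency assay records only whether each contact produced a bond. The unbinding force assay measures the force at separation. Both records depend on earlier cycles, and this dependence is interpreted as cell memory. For the binary record, Zarnitsyna et al. (2007) and Hung et al. (2008) let the chance of a bond depend on finitely many previous outcomes. For the forces, Hung (2012) introduced the MUTARE model. There a bond is a force above an unknown threshold, and each force is regressed on at most $k$ forces from the current unbroken run of bonds.

Hung (2012) selected $k=2$ for a T-cell experiment, observed that this agrees with the order found from binary data by Hung et al. (2008), and took the agreement as evidence of a common mechanism. The comparison can be examined within the model, because the model also determines the law of the bonds. Two questions arise. If the forces have memory of order $k$, what is the order of the bonds? And can $k$ be learned from an experiment that records bonds only?

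The closest result on the first question is due to Slud (1989), who showed that clipping a dependent stationary Gaussian sequence does not give a Markov chain of finite order. Krishnamachari and Gutierrez (2026) study the size of the departure from a two-state chain for fading channels. Slud's theorem does not cover MUTARE, whose forces are not a Gaussian process. It also leaves open whether finitely many *hidden* states suffice. The probabilities of runs of bonds are persistence probabilities of an autoregression. Dembo, Ding and Yan (2019) classify their decay in the Gaussian case. Alsmeyer et al. (2021) obtain exact formulas for first-order models with uniform errors, and identities for more general errors. We know of no earlier result that excludes finite-state descriptions or differential equations for Gaussian persistence probabilities.

The answer to the first question depends on the error law. For Laplace errors and inhibitory memory, the two orders agree on an open set of parameters. For normal errors and any nonzero coefficient vector, we prove that all but countably many values of the random effect give a bond sequence with no finite-state hidden Markov representation. In particular its order is infinite. The argument also determines which stationary Gaussian sequences have hidden Markov clippings, up to countably many levels. This takes Slud's conclusion from Markov chains to their functions, at the price of an exceptional set.

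The answer to the second question depends on the random effects. If they are normal, the threshold is nonnegative and the coefficients are below one, a few binary cycles per subject identify the order. If their density is unrestricted, identification fails at every finite number of cycles, for a nonzero threshold and almost every coefficient vector.

The main idea is to regard run probabilities as functions of the random effect. Differentiation lowers the dimension of a Gaussian orthant probability, as in the reduction formula of Plackett (1954). These functions are therefore iterated integrals in the sense of Chen (1977), and we adapt the linear independence argument of Deneufchâtel et al. (2011) to them. We then show that longer runs keep introducing new integrands. Hence infinitely many run probabilities are algebraically independent, whereas all probabilities of a finite-state model are polynomials in finitely many numbers. Traub (1971) used ring theory in a similar spirit for a specially constructed process.

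Section 2 describes the bond sequence and gives the Laplace example. Section 3 contains the results on its memory, and Section 4 treats order selection from bonds. Section 5 returns to the T-cell experiment, and Section 6 concludes. The proofs of the main results are in the Appendix.

## 2. The bond sequence of the MUTARE model

### 2.1. Modeling

Consider one subject, and measure forces in units of the error standard deviation. The MUTARE model is

$$
y_t=\mu+\sum_{j=1}^k\beta_j\,y_{t-j}\,I[y_{t-1}>\tau,\ldots,y_{t-j}>\tau]+\varepsilon_t,\qquad t\ge1. \tag{1}
$$

The intercept $\mu$ is the sum of a common constant $\beta_0$ and the subject's random effect. The errors are independent $N(0,1)$ variables, independent of $\mu$, except in Section 2.2. No bond precedes the first cycle, so terms with $j\ge t$ are omitted. We write $\beta=(\beta_1,\ldots,\beta_k)$ and impose no stability condition. The *force order* is $\max\{j\ge1:\beta_j\ne0\}$, or $0$ if $\beta=0$. The *bond sequence* is $B_t=I[y_t>\tau]$. Until Section 4, all probabilities are conditional on $\mu$.

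Up to and including the first cycle without a bond, the forces coincide with the linear autoregression

$$
X_t=\mu+\sum_{j=1}^k\beta_jX_{t-j}+\varepsilon_t,\qquad X_t=0\ \text{ for }t\le0.
$$

Define the *run probabilities*

$$
p_0=1,\qquad p_t(\mu)=P(X_1>\tau,\ldots,X_t>\tau).
$$

Model (1) starts afresh after each cycle without a bond. Write a binary pattern of length $m$ as $b=1^{j_1}0\cdots1^{j_r}0\,1^s$. Its probability is

$$
M_b(p_1,\ldots,p_m)=p_s\prod_{i=1}^r(p_{j_i}-p_{j_i+1}), \tag{2}
$$

where the polynomial $M_b$ does not depend on the parameters.

After a run of exactly $s$ bonds, the chance of another is $p_{s+1}/p_s$. The order of $(B_t)$ as a Markov chain, which we call the *bond order*, is thus the least $r$ such that this ratio is constant for $s\ge r$. It is infinite if no such $r$ exists.

A binary sequence is a *hidden Markov process with $d$ states* if its pattern probabilities have the form

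$$
\nu T_{b_1}\cdots T_{b_m}\mathbf 1, \tag{3}
$$

where $\nu$ is a probability vector and $T_0,T_1$ are nonnegative $d\times d$ matrices with stochastic sum. This class contains all binary Markov chains of finite order, and all deterministic or noisy readings of a finite time-homogeneous chain.

### 2.2. A case in which the two orders agree

Thresholding need not destroy finite memory.

**Proposition 1.** *Let the errors have density $e^{-|x|}/2$. Suppose that $\beta_j\le0$ for all $j$, that $\beta_k<0$, and that $\tau\ge0$ and $\mu\le\tau$. Then the bond order is exactly $k$.*

To see this, put $d_s=1-\sum_{1\le j\le\min(s,k)}\beta_j$. On $(\tau,\infty)^t$ every error is positive, so the density of $(X_1,\ldots,X_t)$ there is $2^{-t}\exp(t\mu-\sum_{s=1}^td_{t-s}x_s)$. Integration gives

$$
\frac{p_{s+1}}{p_s}=\frac{e^{\mu-\tau d_s}}{2d_s}.
$$

This is strictly decreasing in $d_s$, and $d_{k-1}<d_k=d_{k+1}=\cdots$. The simplification that occurs for biexponential errors and a negative first-order coefficient is noted by Alsmeyer et al. (2021).

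## 3. Memory of the bond sequence

We return to normal errors. Let $Q(z)=1-\sum_j\beta_jz^j$ and $1/Q(z)=\sum_{t\ge0}h_tz^t$. Then $X_t$ has mean $u_t\mu$ and variance $v_t$, where

$$
u_t=\sum_{s<t}h_s,\qquad v_t=\sum_{s<t}h_s^2 .
$$

Put

$$
f_t(\mu)=\frac{u_t\mu-\tau}{\sqrt{v_t}} .
$$

Call a time $t\ge1$ *new* if $u_t\ne0$ and the function $f_t$ differs from $\pm f_s$ for every $1\le s<t$.

If $\tau\neq0$ and all $h_t$ and $u_t$ are nonzero, the numbers $|f_t(0)|$ are distinct, so every time is new. For $\tau\ne0$, this covers all nonnegative $\beta$ with $\beta_1>0$. It also covers Lebesgue-almost every $\beta\in\mathbb R^k$, since $h_t$ and $u_t$ are nonzero polynomials in $\beta$. The next lemma handles all remaining cases.

**Lemma 1.** *For every $\beta\ne0$ and every $\tau\in\mathbb R$, infinitely many times are new.*

**Theorem 1.** *Let the errors be normal, $\beta\ne0$ and $\tau\in\mathbb R$.*

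(i) *The functions $p_t$, for $t$ new, are algebraically independent over $\mathbb R$.*

(ii) *There is a countable set $E=E(\beta,\tau)$ such that, for $\mu\notin E$, the numbers $p_t(\mu)$, for $t$ new, are algebraically independent over $\mathbb Q$.*

A random effect with a density avoids $E$ almost surely. The set cannot always be taken to be empty. For $k=1$, $\beta_1=1$ and $\mu=\tau=0$, Sparre Andersen's formula gives the rational values $p_t=\binom{2t}{t}4^{-t}$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mu\notin E$.*

(i) *The bond sequence is not a finite-state hidden Markov process. In particular, the bond order is infinite.*

(ii) *The series $\sum_tp_t(\mu)z^t$ satisfies no algebraic differential equation. In particular, it is not rational, algebraic or D-finite.*

(iii) *If the times $1,\ldots,2r$ are new, a hidden Markov process that reproduces the law of $(B_1,\ldots,B_{2r})$ has at least $r+1$ states.*

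(iv) *Suppose that $\sum_tp_t(\mu)<\infty$. Let $\hat L_m(r)$ be the maximized log likelihood of an order-$r$ Markov chain fitted to $B_1,\ldots,B_m$. Let $\hat r_m$ maximize $\hat L_m(r)-\lambda_m(r)$ over $r\le R_m$, where $R_m\to\infty$ and $\lambda_m(r)=o(m)$ for each $r$. Then $\hat r_m\to\infty$ almost surely.*

These statements concern a single subject, so they are not an effect of mixing over a population. Part (iv) covers AIC and BIC. Its summability condition holds when $\sum_j|\beta_j|<1$, because the state vector of $(X_t)$ is then geometrically ergodic and its first passage below $\tau$ has finite mean. Part (i) also applies to a stationary version of (1). Conditioning that version on $B_0=0$ gives the sequence studied here, and such conditioning preserves the form (3).

The method extends beyond autoregressions. Call a stationary Gaussian sequence $(Z_t)$ *periodic* if $Z_{t+d}=Z_t$ almost surely for some $d\ge1$.

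**Theorem 2.** *Let $(Z_t)$ be a stationary Gaussian sequence with positive variance. If it is independent or periodic, then $(I[Z_t>u])$ is a finite-state hidden Markov process for every level $u$. Otherwise this is true for at most countably many $u$.*

No mixing or spectral assumption is needed. Because of the exceptional set, Theorem 2 does not contain the result of Slud (1989) at a prescribed level.

## 4. Order selection from bond indicators

By Corollary 1, selecting a Markov order for the bonds does not estimate the force order. One can instead use the likelihood given by (2). Suppose that $n$ independent subjects are observed for $m$ cycles each, and that only their bonds are recorded. Let $K\ge1$ be an upper bound on the force order, and regard $\beta$ as a vector in $\mathbb R^K$.

Hung (2012) takes $\mu\sim N(\beta_0,\sigma^2)$. Write $\theta=(\beta_0,\sigma,\tau,\beta)$, let $\operatorname{ord}(\theta)$ be the force order, and let $L_n(\theta)$ be the likelihood of the bonds after integrating out the random effects. Let $\Theta$ be the set on which

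$$
\sigma>0,\qquad \tau\ge0,\qquad \beta_j<1\quad(j=1,\ldots,K).
$$

**Theorem 3.** *Let the errors be normal and $m\ge K+2$.*

(i) *Within $\Theta$, the law of $(B_1,\ldots,B_m)$ determines $\beta$, $\sigma$ and $\beta_0-\tau$. If $\beta\ne0$, it also determines $\tau$.*

(ii) *Let $\hat\theta$ maximize $2\log L_n(\theta)-\lambda_n\operatorname{ord}(\theta)$ over a compact subset of $\Theta$ containing the true value $\theta_0$. If $m$ is fixed, $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then $P\{\operatorname{ord}(\hat\theta)=\operatorname{ord}(\theta_0)\}\to1$.*

(iii) *Replace the normal law of $\mu$ by an arbitrary unknown law that is not a point mass, keeping $\tau\ge0$ and $\beta_j<1$. Then the law of the infinite bond sequence determines $\beta$, and also $\tau$ if $\beta\ne0$.*

The penalty in (ii) is the order penalty of Hung (2012). Part (i) shows that, when memory is present, the threshold in units of the error standard deviation is identified although no force is observed.

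The next theorem shows that the infinite sequence in (iii) cannot be replaced by a finite one.

**Theorem 4.** *Let the errors be normal, and fix $m$. Let $(\beta,\tau)\in\mathbb R^{K+1}$, with $\beta\neq0$, be such that the times $1,\ldots,m$ are new. Let $g$ be any probability density for $\mu$, and let $0<\delta<1$. Then $(\beta,\tau)$ has a neighborhood $\mathcal N$ with the following property. For all $\eta,\tilde\eta\in\mathcal N$, there is a density $\tilde g$ with $|\tilde g-g|\le\delta g$ such that $(\eta,g)$ and $(\tilde\eta,\tilde g)$ give the same law to $(B_1,\ldots,B_m)$.*

The neighborhood contains models of every order from that of $\beta$ up to $K$. Thus an arbitrarily small relative departure from normality can exactly imitate, or exactly conceal, a sufficiently weak additional lag.

There is a related consequence for functional differencing [Bonhomme (2012)]. Under the assumptions of Theorem 4, suppose that $\psi(B_1,\ldots,B_m)$ has conditional mean zero for every $\mu$. Theorem 1 forces $\sum_b\psi(b)M_b$ to be the zero polynomial. Then $\psi$ has mean zero at every parameter value, and the restriction carries no information about $(\beta,\tau)$.

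Dynamic logit models, by contrast, have informative restrictions of this type [Honoré and Weidner (2020)]. Dhaene and Weidner (2023) report numerical evidence of their absence in a static probit model. The passage from linear independence to nonidentification follows a familiar route; see Chamberlain (2010) and Bonhomme, Dano and Graham (2023). What Theorem 1 supplies is the independence at every horizon.

## 5. Consequences for the unbinding force experiment

The model fitted by Hung (2012) to 15 subjects and 50 cycles has $\beta=(0.245,\,0.11)$ and threshold $0.089$ pN. The coefficients are positive and the threshold is nonzero, so every time is new, whatever the error variance.

For almost every subject under this model, the bond order is therefore infinite. A hidden Markov process needs at least 26 states to reproduce the law of the 50 bonds exactly. Since $\beta_1+\beta_2<1$, the Markov order selected by AIC or BIC grows without bound as one subject is followed for longer. Agreement between the two selected orders is thus not a prediction of the model. This does not say that a second-order chain is a poor approximation over 50 cycles.

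A comparison that the model does support is to fit the likelihood of Section 4 to frequency data and compare the resulting $\beta$ with the estimate from forces. With the bound $K=5$ used in that study, seven cycles per subject identify $\beta$ within $\Theta$ under normal random effects. If the random-effect density is unrestricted, even the exact law of all 50 bonds does not exclude orders three, four and five. We have not reanalyzed the data.

## 6. Summary and concluding remarks

In the MUTARE model with normal errors, any nonzero finite memory in the forces gives infinite memory in the bonds for almost every subject, and finitely many hidden states do not remove it. The cause is the algebraic independence of Gaussian orthant probabilities. The same fact shows that, at generic parameters, recovering the force order from finitely many binary cycles requires a restriction on the random effects. Normality is a sufficient restriction on the parameter set $\Theta$.

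Three questions remain. We do not know whether an exceptional value of $\mu$ can give a finite bond order when the errors are normal and $\beta\ne0$. We have not determined how fast $\hat r_m$ grows. It would also be interesting to describe all error laws that behave as in Proposition 1.

## Appendix A: Orthant probabilities as iterated integrals

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. A *letter* is an affine function $\ell(\mu)=\gamma\mu+\kappa$ with $\gamma>0$. Put

$$
\omega_\ell=\gamma\phi(\ell)=c_\ell e^{q_\ell},\qquad q_\ell(\mu)=-\gamma^2\mu^2/2-\gamma\kappa\mu,
$$

where $c_\ell>0$ is a constant. Distinct letters have distinct $q_\ell$. For a nonconstant affine function $f$, let $[f]$ be whichever of $\pm f$ is a letter.

A *word* is a finite string of letters. Define

$$
J_\varnothing=1,\qquad J_{\ell w}(\mu)=\int_0^\mu\omega_\ell(x)J_w(x)\,dx,
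$$

and let $\mathcal A$ be the real span of the $J_w$. The product rule and induction show that $J_vJ_w$ is the sum of $J_{w'}$ over all interleavings $w'$ of $v$ and $w$, counted with multiplicity [Ree (1958)]. So $\mathcal A$ is an algebra. Its elements are entire functions, and hence it has no zero divisors.

The proof of the next lemma adapts that of Theorem 1 in Deneufchâtel et al. (2011).

**Lemma A.1.** *The functions $e^qJ_w$, where $q\in\mathbb R\mu+\mathbb R\mu^2$ and $w$ is a word, are linearly independent over the field of rational functions of $\mu$.*

*Proof.* Suppose that $\sum r_{q,w}e^qJ_w=0$ is a nontrivial finite relation. Choose one whose maximal word length $L$ is least and, subject to this, with the fewest terms of length $L$. Distinct exponentials $e^q$ have ratios that tend to $0$ or $\infty$ at least exponentially as $\mu\to\infty$. Therefore $L\ge1$.

Dividing by some $re^q$, we may assume that $r_{0,\ell_0v}=1$ for a word $\ell_0v$ of length $L$. Differentiation gives a relation with coefficients

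$$
r_{q,w}'+q'r_{q,w}+\sum_\ell c_\ell\,r_{q-q_\ell,\,\ell w}. \tag{4}
$$

For $|w|=L$ the sum over $\ell$ is absent, and the coefficient at $(0,\ell_0v)$ is zero. The new relation thus has fewer terms of length $L$. By minimality, all coefficients (4) vanish.

For $|w|=L$, this says that $r_{q,w}e^q$ is constant, so $r_{q,w}=0$ unless $q=0$. Now take $(q,w)=(q_{\ell_0},v)$ in (4). Only $\ell=\ell_0$ contributes to the sum, and $r=r_{q_{\ell_0},v}$ satisfies

$$
r'+q_{\ell_0}'r=-c_{\ell_0}.
$$

A complex pole of $r$ would give a pole on the left, so $r$ is a polynomial. Since $q_{\ell_0}'$ has degree one, the left side is then zero or has positive degree. This is a contradiction. ∎

In particular, the $J_w$ form a basis of $\mathcal A$. We say that a letter *occurs* in $F\in\mathcal A$ if it appears in a word with nonzero coefficient in $F$.

Define a linear map $D_\ell$ by $D_\ell J_{\ell w}=J_w$, and $D_\ell J_v=0$ if $v$ does not begin with $\ell$. Then

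$$
F'=\sum_\ell\omega_\ell\,D_\ell F .
$$

By Lemma A.1, this is the only way to write $F'$ as a finite sum $\sum_\ell\omega_\ell G_\ell$ with $G_\ell\in\mathcal A$. The product rule therefore gives $D_\ell(FG)=F\,D_\ell G+G\,D_\ell F$. Also, the coefficient of the word $\ell_1\cdots\ell_r$ in $F$ is $(D_{\ell_r}\cdots D_{\ell_1}F)(0)$.

**Lemma A.2.** *Let $F,G_1,\ldots,G_r\in\mathcal A$. Then $F$ is transcendental over $\mathbb R(G_1,\ldots,G_r)$ if some letter $\ell$ satisfies either of the following conditions:*

(a) *$D_\ell F\ne0$, and $D_\ell G_i=0$ for all $i$;*

(b) *$\ell$ occurs in $F$ and in none of the $G_i$.*

*Proof.* Suppose that $\sum_{j=0}^dC_jF^j=0$ with $C_j\in\mathbb R[G_1,\ldots,G_r]$ and $C_d\ne0$. Take $d$ minimal; necessarily $d\ge1$.

Under (a), applying $D_\ell$ gives $(\sum_j jC_jF^{j-1})D_\ell F=0$. Cancelling $D_\ell F$ contradicts minimality.

Under (b), grade $\mathcal A$ by the number of appearances of $\ell$ in a word. Multiplication respects this grading, and each $C_j$ has degree zero. Let $F_*$ be the highest nonzero component of $F$, which has positive degree. The highest component of the relation is then $C_dF_*^d\ne0$, a contradiction. ∎

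Now let $(W_t)_{t\in A}$ be a finite Gaussian vector whose mean is affine in $\mu$ and whose covariance matrix is fixed and nonsingular. For $S\subset A$ and $t\in A\setminus S$, define

$$
f_{t|S}(\mu)=\frac{E(W_t\mid W_S=0)}{\operatorname{sd}(W_t\mid W_S)},\qquad
P_S(\mu)=P(W_t>0\text{ for all }t\in A\setminus S\mid W_S=0).
$$

Each $f_{t|S}$ is affine, each $P_S$ is positive, and $P_A=1$.

**Lemma A.3.** *Each $P_S$ belongs to $\mathcal A$, and*

$$
D_\ell P_S=\sum_{t}\operatorname{sgn}(f_{t|S}')\,P_{S\cup\{t\}}, \tag{5}
$$

*where the sum is over those $t\in A\setminus S$ for which $f_{t|S}$ is nonconstant and $[f_{t|S}]=\ell$.*

*Proof.* The derivative of an orthant probability with respect to the mean of one coordinate is the density of that coordinate at zero, multiplied by the conditional orthant probability of the others given that it is zero. Apply this under the conditional law given $W_S=0$. The chain rule gives

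$$
P_S'=\sum_{t\in A\setminus S}f_{t|S}'\,\phi(f_{t|S})\,P_{S\cup\{t\}}.
$$

For nonconstant affine $f$ we have $f'\phi(f)=\operatorname{sgn}(f')\,\omega_{[f]}$. Both assertions follow by downward induction on $|S|$. ∎

## Appendix B: Proofs of Lemma 1, Theorem 1 and Corollary 1

*Proof of Lemma 1.* Put $x_t=u_t/\sqrt{v_t}$. A time at which $|x_t|$ takes a nonzero value for the first time is new. It is therefore enough to show that $x_t$ takes infinitely many values. Suppose that it does not.

Put $e_t=h_t/\sqrt{v_t}$. Then $x_{t+1}=(x_t+e_t)/\sqrt{1+e_t^2}$, so $e_t$ is a root of

$$
(x_{t+1}^2-1)z^2-2x_tz+x_{t+1}^2-x_t^2 .
$$

The three coefficients cannot all vanish. Hence $e_t$ takes finitely many values, and so does $v_{t+1}/v_t=1+e_t^2$. It follows that $w_t/\sqrt{v_t}$ takes finitely many values, where

$$
w_t=(u_t,h_t,h_{t+1},\ldots,h_{t+k-1}).
$$

Since $\beta\ne0$, the function $1/Q$ is not a polynomial, and so $v_t$ increases infinitely often. We can therefore find $s,d\ge1$ with

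$$
w_{s+d}=\lambda w_s,\qquad \lambda=\sqrt{v_{s+d}/v_s}>1.
$$

The vector $w_{t+1}$ is a fixed linear function of $w_t$. Thus $u_{t+d}=\lambda u_t$ for all $t\ge s$, and $(1-\lambda z^d)\sum_{t\ge1}u_tz^t$ is a polynomial. But

$$
\sum_{t\ge1}u_tz^t=\frac{z}{(1-z)Q(z)}
$$

has a pole at $z=1$, where $1-\lambda z^d\ne0$. This is a contradiction. ∎

*Proof of Theorem 1.* The vector $(X_1,\ldots,X_t)$ is a unit triangular transformation of the errors plus an affine function of $\mu$. Lemma A.3 therefore applies to $W_s=X_s-\tau$, $1\le s\le t$, with $P_\varnothing=p_t$ and $f_{s|\varnothing}=f_s$.

Let $t$ be new and $\ell=[f_t]$. By (5), $D_\ell p_s=0$ for $s<t$, while

$$
D_\ell p_t=\pm P(X_1>\tau,\ldots,X_{t-1}>\tau\mid X_t=\tau)\ne0.
$$

By Lemma A.2(a), $p_t$ is transcendental over $\mathbb R(p_1,\ldots,p_{t-1})$. This proves (i).

By (i), any nonzero polynomial with rational coefficients in the $p_t$, $t$ new, is a nonzero entire function of $\mu$. It has at most countably many zeros, and there are countably many such polynomials. Let $E$ be the union of their real zero sets. This proves (ii). ∎

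*Proof of Corollary 1.* By Lemma 1 and Theorem 1, the numbers $p_t(\mu)$ generate a field of infinite transcendence degree over $\mathbb Q$.

(i) Under (3), all the numbers $p_t=\nu T_1^t\mathbf1$ lie in the field generated by the finitely many entries of $\nu$ and $T_1$. That field has finite transcendence degree.

(ii) If a power series satisfies a nontrivial algebraic differential equation, its coefficients lie in a finitely generated extension of $\mathbb Q$. This is the classical consequence of the recursion of Hurwitz (1889); see Mahler (1976). The same contradiction follows.

(iii) The determinant of $(p_{i+j})_{0\le i,j\le r}$ is an integer polynomial in $p_1,\ldots,p_{2r}$. It is not the zero polynomial, since it is positive at the moments of the uniform law on $[0,1]$. So it is nonzero at $\mu\notin E$. Under (3), $p_{i+j}=(\nu T_1^i)(T_1^j\mathbf1)$, and the matrix has rank at most $d$. Hence $d\ge r+1$.

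(iv) The length of the current run of bonds is an irreducible Markov chain, and it is positive recurrent because $\sum_tp_t<\infty$. Pattern frequencies therefore converge almost surely to those of the stationary bond sequence. Hence $\hat L_m(r)/m\to-H_r$, where $H_r$ is the stationary conditional entropy of a bond given the previous $r$.

The sequence $H_r$ is nonincreasing. If it were constant from some $r$ onward, the bond order would be at most $r$, contrary to (i). So for each $r$ there is an $s>r$ with $H_s<H_r$. Almost surely, order $s$ eventually has a larger penalized likelihood than every order up to $r$. ∎

## Appendix C: Proof of Theorem 2

An independent sequence needs one state. For period $d$, blocks of $d$ consecutive indicators form a finite Markov chain.

Suppose that neither case holds. Standardize $Z_t$, and let $\rho_t$ be its correlation at lag $t$. Then $|\rho_t|<1$ for $t\ge1$, since $\rho_t=-1$ would imply $\rho_{2t}=1$. Write the level as $-\mu$. For a finite set $A$ of positive integers with nonsingular covariance matrix, put

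$$
\pi_A(\mu)=P(\mu+Z_t>0\text{ for all }t\in A).
$$

It suffices to show that infinitely many letters occur in the functions $\pi_A$. Each function contains only finitely many letters, so Lemma A.2(b) then provides an infinite algebraically independent subfamily. As in Theorem 1(ii), the values of this subfamily are algebraically independent over $\mathbb Q$ outside a countable set of $\mu$. Under (3), however, every $\pi_A(\mu)$ is an integer polynomial in the entries of $\nu,T_0,T_1$.

Apply Lemma A.3 to $W_t=\mu+Z_t$. With $\Sigma$ the covariance matrix, the slope of $f_{t|S}$ is

$$
\frac{1-\Sigma_{tS}\Sigma_{SS}^{-1}\mathbf1}{\operatorname{sd}(Z_t\mid Z_S)}. \tag{6}
$$

**Claim 1.** *Suppose that all slopes (6) within $A$ are nonnegative. Suppose also that, for some ordering $t_1,\ldots,t_r$ of $A$, each $\ell_i=f_{t_i|\{t_1,\ldots,t_{i-1}\}}$ has positive slope. Then every $\ell_i$ occurs in $\pi_A$.*

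*Verification of Claim 1.* All signs in (5) are positive. The coefficient of $\ell_1\cdots\ell_r$ in $\pi_A$ is therefore the number of orderings of $A$ that produce this word, which is at least one.

We now distinguish three cases.

*Case 1: $\rho_t$ takes infinitely many values.* For $A=\{1,1+t\}$, the slopes are $1$ and $\sqrt{(1-\rho_t)/(1+\rho_t)}$. Claim 1 gives infinitely many letters.

*Case 2: $\rho_t$ takes finitely many values and is nonzero infinitely often.* Choose $\rho^*\ne0$ such that $\rho_t=\rho^*$ for infinitely many $t\ge1$. By Ramsey's theorem, these times contain an infinite set on which all pairwise correlations have a common value $\rho$. Let $\bar Z_r$ be the average of $r$ variables from this set. Then

$$
(\rho^*)^2=\operatorname{Cov}(Z_0,\bar Z_r)^2\le\operatorname{Var}(\bar Z_r)\longrightarrow\rho .
$$

So $0<\rho<1$, and all covariance matrices on this set are nonsingular. For $|S|=j$, the slope (6) equals

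$$
\left\{\frac{1-\rho}{(1+(j-1)\rho)(1+j\rho)}\right\}^{1/2}.
$$

These numbers are positive and strictly decreasing in $j$. Claim 1 again gives infinitely many letters.

*Case 3: $\rho_t$ is nonzero for only finitely many $t$.* Keep only the times that are multiples of the largest lag with nonzero correlation, and relabel them consecutively. Neighbors now have correlation $\rho\ne0$, and all other pairs are uncorrelated. The spectral density is proportional to $1+2\rho\cos\lambda$. Hence $|\rho|\le1/2$, and all covariance matrices are nonsingular.

For $t=r$ and $S=\{1,\ldots,r-1\}$, let $z_r$ be the numerator in (6) and $d_r>0$ the conditional variance. Put $\xi_r=z_r/d_r$ and $\xi_0=0$. By block inversion, $\xi_r$ is the last entry of $\Sigma^{-1}\mathbf1$ for an interval of length $r$, and by symmetry it is also the first. Moreover,

$$
z_1=d_1=1,\qquad z_{r+1}=1-\rho\xi_r,\qquad d_{r+1}=1-\rho^2/d_r .
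$$

A general $S$ splits into mutually independent intervals. The numerator in (6) is thus $1-\rho\xi_i-\rho\xi_j$, where $i,j\ge0$ are the lengths of the intervals adjacent to $t$.

If $\rho<0$, induction gives $\xi_r>0$ for $r\ge1$, and all these numerators are positive. If $0<\rho\le1/2$, we claim that $\xi_r\le1$ for all $r$. This holds for $r=0,1$. If $\xi_{r-1}\le1$, then $z_r\ge1-\rho\ge\rho$, and so

$$
z_{r+1}=1-\rho z_r/d_r\le1-\rho^2/d_r=d_{r+1},
$$

that is, $\xi_{r+1}\le1$. For either sign of $\rho$, all slopes are therefore nonnegative, and the slopes $\gamma_r=z_r/\sqrt{d_r}$ are positive.

By Claim 1, it remains to show that $\gamma_r$ takes infinitely many values. The sequence $d_r$ is strictly decreasing, because $d_2<d_1$ and $d\mapsto1-\rho^2/d$ is strictly increasing on $(0,\infty)$. The number $x=d_r^{-1/2}$ satisfies

$$
(1-\rho\gamma_rx)^2-\gamma_{r+1}^2(1-\rho^2x^2)=0 .
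$$

This quadratic has leading coefficient $\rho^2(\gamma_r^2+\gamma_{r+1}^2)>0$. Finitely many values of $\gamma_r$ would allow only finitely many values of $d_r$, a contradiction. ∎

## Appendix D: Proof of Theorem 3

Put $a=\mu-\tau$, so that $p_1=\Phi(a)$, and regard all $p_t$ as functions of $a$.

**Claim 2.** *Consider two models with nonnegative thresholds, coefficients below one, and the same law of $a$, which is not a point mass. If they give the same law to $(B_1,\ldots,B_{K+2})$, they have the same $\beta$. If $\beta\neq0$, they also have the same $\tau$.*

*Verification of Claim 2.* Mark the second model with a tilde. We may assume that $\beta$ and $\tilde\beta$ are not both zero. Let $j$ be the first lag at which either has a nonzero entry. In the first model, $X_1,\ldots,X_j$ are independent given $a$, and $X_{j+1}=\mu+\beta_jX_1+\varepsilon_{j+1}$. Thus

$$
p_{j+1}(a)=\Phi(a)^{j-1}P(U>0,\ V+bU+c>0),
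$$

where $U,V$ are independent $N(a,1)$ variables and $(b,c)=(\beta_j,\beta_j\tau)$. The same formula holds in the second model with $(\tilde b,\tilde c)$.

Suppose that $(b,c)\ne(\tilde b,\tilde c)$. We use a sign-change argument from total positivity [Karlin (1968)]. Given $U+V=w$, the law of $U$ is $N(w/2,1/2)$, which is free of $a$. Since $b<1$, the event above becomes $0<U<(w+c)/(1-b)$. Therefore

$$
\Delta(a):=p_{j+1}(a)-\tilde p_{j+1}(a)
=\frac{\Phi(a)^{j-1}e^{-a^2}}{2\sqrt\pi}\int e^{aw-w^2/4}\,G(w)\,dw,
$$

where $G$ is bounded and has the sign of

$$
\frac{(w+c)_+}{1-b}-\frac{(w+\tilde c)_+}{1-\tilde b}.
$$

This difference is not identically zero and changes sign at most once. After exchanging the models if necessary, there is a real $w_0$ with $(w-w_0)G(w)\ge0$ for all $w$. It follows that

$$
a\longmapsto\int e^{a(w-w_0)-w^2/4}\,G(w)\,dw
$$

is strictly increasing. So either $\Delta$ has no zero, or it has the sign of $a-a^*$ for some $a^*$.

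The patterns $1^{j+1}$ and $01^{j+1}$ have length at most $K+2$. By (2), equality of their probabilities in the two models gives

$$
E\Delta(a)=0,\qquad E[\{1-\Phi(a)\}\Delta(a)]=0 .
$$

The first equation excludes the case of no zero. In the other case, the two equations give $E[\{\Phi(a)-\Phi(a^*)\}\Delta(a)]=0$. The integrand is positive for $a\ne a^*$, and the law of $a$ is not a point mass, so this is impossible. Hence $\beta_j=\tilde\beta_j\ne0$ and $\tau=\tilde\tau$.

Now let $j<l\le K$, and suppose that the coefficients agree below lag $l$. Given $a$, the vector $(X_1,\ldots,X_l)$ has the same law in both models, and

$$
p_{l+1}(a)=E\big[I[X_1>\tau,\ldots,X_l>\tau]\,\Phi(a+\beta_1X_l+\cdots+\beta_lX_1)\mid a\big].
$$

Since $X_1>\tau\ge0$ on this event, the expression is strictly increasing in $\beta_l$. The probability of the pattern $1^{l+1}$ therefore determines $\beta_l$. The claim follows by induction.

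(i) Let $a\sim N(a_0,\sigma^2)$, with $a_0=\beta_0-\tau$. Then $P(B_1=0)=\Phi(-a_0/\sqrt{1+\sigma^2})$. The probability $P(B_1=B_2=0)=E\Phi(-a)^2$ is a bivariate normal distribution function with these same marginal probabilities and correlation $\sigma^2/(1+\sigma^2)$. It is strictly increasing in the correlation [Plackett (1954)]. The two probabilities thus determine $(a_0,\sigma)$, and Claim 2 applies.

(ii) The finitely many pattern probabilities are positive and continuous in $\theta$. The function $\operatorname{ord}$ is lower semicontinuous, so a maximizer exists. Uniformly on the compact parameter set, $n^{-1}\log\{L_n(\theta_0)/L_n(\theta)\}$ converges almost surely to the Kullback–Leibler divergence of the two pattern laws.

The parameters of order less than $\operatorname{ord}(\theta_0)$ form a compact set. By (i), the divergence is positive on this set, hence bounded away from zero. Since $\lambda_n=o(n)$, underfitting has probability tending to zero.

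For every $\theta$, the quantity $2\log\{L_n(\theta)/L_n(\theta_0)\}$ is at most the likelihood ratio statistic of the saturated multinomial model against $\theta_0$. That statistic is $O_p(1)$. A larger order costs at least an additional $\lambda_n\to\infty$, so overfitting also has probability tending to zero.

(iii) The all-zero patterns give every moment of the bounded variable $\Phi(-a)$. These moments determine the law of $a$, and Claim 2 applies. ∎

## Appendix E: Proof of Theorem 4

Let $M$ be a column vector of polynomials forming a basis of the span of $\{M_b:b\in\{0,1\}^m\}$. By (2), $M_{b0}+M_{b1}=M_b$ for every pattern $b$, so this span contains the constant $1$.

For a parameter value $\eta\in\mathbb R^{K+1}$, put

$$
F_\eta(\mu)=M(p_1(\mu;\eta),\ldots,p_m(\mu;\eta)),\qquad
\Gamma_\eta=\int F_\eta F_\eta^{\top}g\,d\mu .
$$

The function $F_\eta(\mu)$ is bounded uniformly in $(\eta,\mu)$ and is continuous in $\eta$. Hence $\Gamma_\eta$ and $\int F_\eta g\,d\mu$ are continuous in $\eta$.

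Let $\eta_0=(\beta,\tau)$. If $\zeta^{\top}\Gamma_{\eta_0}\zeta=0$, the entire function $\zeta^{\top}F_{\eta_0}$ vanishes on a set of positive Lebesgue measure, and therefore identically. The times $1,\ldots,m$ are new, so Theorem 1 gives $\zeta^{\top}M=0$. Thus $\zeta=0$, and $\Gamma_\eta$ is positive definite near $\eta_0$.

For $\eta$ and $\tilde\eta$ near $\eta_0$, define

$$
\zeta=\Gamma_{\tilde\eta}^{-1}\int(F_\eta-F_{\tilde\eta})\,g\,d\mu,\qquad
\tilde g=(1+\zeta^{\top}F_{\tilde\eta})\,g .
$$

Then

$$
\int F_{\tilde\eta}\,\tilde g\,d\mu=\int F_\eta\, g\,d\mu . \tag{7}
$$

As $\eta,\tilde\eta\to\eta_0$, we have $\zeta\to0$. On a small enough neighborhood, therefore, $|\tilde g-g|\le\delta g$, and in particular $\tilde g\ge0$. Since the span contains $1$, equation (7) shows that $\tilde g$ integrates to one. Since it contains every $M_b$, equation (7) also shows that the two models have the same pattern probabilities. ∎
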